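\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Act}{{\sf A}}
\newcommand{\Pre}{{\sf Pre}}
\newcommand{\Post}{{\sf Post}}
\newcommand{\Int}{{\sf Int}}
\newcommand{\Supp}{{\sf Supp}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{Synchronizing Finite Populations in\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
The distributions produced by a Markov decision process (MDP) describe an infinite population of identical agents. We determine what happens with $N$ agents, for a fixed finite MDP and large $N$. A controller sees all agents and picks an action for each of them separately, after which they move independently. No ergodicity assumption is made.
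(a) We show that gathering all agents in a target set at the same moment falls into one of four regimes: it takes constant, logarithmic, or exponential time, or it succeeds only with exponentially small probability. In the exponential regime, the best time achievable with high probability is $e^{(\rho+o(1))N}$, for a constant $\rho$ computable to any precision. The regime can be found in polynomial space, and deciding whether every population can be gathered almost surely is PSPACE-complete.
(b) For every $c\in[0,\infty]$ we characterize the distributions that the population can approach with high probability in time $e^{(c+o(1))N}$. They are those of the infinite population, once it is granted a single jump that has relative entropy at most $c$, starts from a recurrent distribution, and preserves the mass of each cyclic class of each maximal end component.
(c) Over $H\ge 2$ steps, under any controller, the whole trajectory of the population is within expected uniform distance $O(\sqrt{\log H/N})$ of some trajectory of the infinite population.
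\end{abstract}

\section{Introduction}

A strategy in a Markov decision process (MDP) determines one probability distribution over states at each step. Reading this sequence as the behaviour of the system gives the \emph{symbolic semantics}~\cite{KVAK10}. Its purpose is to describe many copies of one process, such as molecules or robots, with probabilities standing for fractions of the population. Doyen, Massart and Shirmohammadi~\cite{DMS14,DMS19} asked when all the mass can be brought to a target at a common step. They proved that the exact and the limit versions of this question are PSPACE-complete.

An actual population is finite. Over a fixed number of steps the law of large numbers makes the difference negligible, but synchronization has no deadline. A controller that watches the population can wait for a favourable fluctuation and then use it. This raises three questions. Which finite populations can be synchronized? How long does it take? For how long is the symbolic semantics a correct description?

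We answer them for \emph{individual control}. There are $N$ copies of a finite MDP. The controller sees the whole history of all copies and chooses an action for each one, and the copies then move independently. This is the finite counterpart of the state-dependent strategies of~\cite{DMS14}, with unrestricted coordination added. Throughout, the MDP is fixed as $N$ grows.

Earlier work on synchronizing finite populations concerns \emph{uniform} control, where all agents receive the same action. Whether every population can be synchronized is then EXPTIME-complete for adversarial transitions~\cite{BDGGG19}. For random transitions it is decidable~\cite{CFO21} and also EXPTIME-complete~\cite{GMT24}. For individually controlled agents, the time at which the first agent reaches a target is studied in~\cite{JKKMR26}. Mean-field control compares finite and infinite populations over a bounded or discounted horizon~\cite{GG11,FD26}. The long-run results that we know of rely on contraction~\cite{Yang26}, or on unichain and aperiodicity conditions~\cite{HXCW24}. These works allow interactions or constraints that we do not have, but their hypotheses exclude the irreversible choices and periodicity that make synchronization difficult.

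\begin{table}[t]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\ Symbolic semantics & \ $N$ agents can be synchronized\ \ & \ Optimal time\\
\hline
\ sure winning & \ surely & \ $O(1)$\\
\ limit-sure, not sure & \ almost surely & \ $\Theta(\log N)$\\
\ not limit-sure, $\rho<\infty$\ \ & \ almost surely & \ $e^{(\rho+o(1))N}$, $\rho>0$\ \ \\
\ not limit-sure, $\rho=\infty$ & \ with probability $\le e^{-\Omega(N)}$ & \ ---\\
\hline
\end{tabular}
\end{center}
\caption{The four regimes. Time is in expectation in the second row and with high probability in the third. The constant $\rho$ is defined in Section~\ref{sec:exp}.}\label{tab}
\end{table}

Our first result is the classification in Table~\ref{tab} (Theorem~\ref{thm:sync}). It shows that limit-sure winning means exactly that large populations can be synchronized in subexponential time, and that logarithmic time is then enough. The last two regimes are new: both are losing in every mode of~\cite{DMS14}. We give a formula for the exponent $\rho$ that separates them, and we show that deciding almost-sure synchronization for all $N$ is PSPACE-complete. The controllers that attain the bounds need very little coordination. They test whether all agents lie in a given set, and broadcast one signal when they do.

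The classification rests on a description of everything a population can reach, at every exponential time scale (Theorem~\ref{thm:reach}). A controller with $e^{cN}$ steps might be expected to combine many rare events, and to secure each gain by an irreversible move. We prove that one rare event is always enough. The reachable distributions are obtained from a symbolic run, one jump of relative entropy at most $c$ inside the cyclic classes of the end components, and a second symbolic run. This also covers unlimited time.

Finally, below the exponential scale the symbolic semantics is correct for entire trajectories (Theorem~\ref{thm:path}). Under any controller, the first $H$ empirical distributions are uniformly within $O(\sqrt{\log H/N})$, in expectation, of the outcome of a single strategy, which may depend on the run.

The proofs use one structural fact. Moves that may leave a maximal end component occur only $O(N)$ times in an infinite execution, with overwhelming probability. There are thus too few of them for a rare event to follow any of them closely. The analytic tools are classical: end components~\cite{deAlfaro97}, the method of types~\cite{CT06}, and martingale inequalities. The correspondence between entropy and exponential waiting times is familiar for uncontrolled processes from Freidlin--Wentzell theory~\cite{FW12}. We do not treat uniform control. In the third regime we determine the optimal \emph{expected} time only up to a constant factor in the exponent.

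\section{Markov Decision Processes and Populations}

Logarithms are natural. For vectors $\mu,g\in\mathbb R^Q$ let $\mu\cdot g=\sum_q\mu(q)g(q)$. Distances between distributions are in the $\ell_1$ norm $\|\cdot\|$. The relative entropy $\KL{\nu}{\pi}=\sum_q\nu(q)\log(\nu(q)/\pi(q))\in[0,\infty]$ is lower semicontinuous in $(\nu,\pi)$. For a compact convex set $C$,
\begin{equation}\label{eq:dist}
\dist(\nu,C)=\max_{\|g\|_\infty\le1}\Big(\nu\cdot g-\max_{\pi\in C}\pi\cdot g\Big).
\end{equation}

\subsection{Markov decision processes}

An MDP $\M=\langle Q,\Act,\delta\rangle$ has finitely many states and actions, and a rational distribution $\delta(q,a)$ on $Q$ for each pair $(q,a)$. We fix an initial state $q_0$, identified with its Dirac distribution, and a target $T\subseteq Q$. Let $n=|Q|$, and let $\eta$ be the minimum of $\frac12$ and all positive transition probabilities. A \emph{strategy} chooses actions at random as a function of the history. Put
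\[
(\Phi g)(q)=\max_a\ \delta(q,a)\cdot g,\qquad
\Pre(Y)=\{q\mid\exists a:\Supp(\delta(q,a))\subseteq Y\}.
\]
We use two textbook facts~\cite{BK08}. Maximal reachability probabilities in a finite MDP are attained by pure memoryless strategies. An almost surely finite hitting time in a finite Markov chain has a geometric tail, so the maximum of $N$ copies of it has expectation $O(\log N)$.

\subsection{Symbolic semantics}

Let $\M^\alpha_t$ be the distribution after $t$ steps from $q_0$ under strategy $\alpha$. Define
\[
\Post(\mu)=\Big\{\sum_{q,a}x(q,a)\,\delta(q,a)\ \Big|\ x\ge0,\ \sum_a x(q,a)=\mu(q)\text{ for all }q\Big\}.
\]
The sequences of distributions produced by strategies are exactly those with $\mu_{t+1}\in\Post(\mu_t)$ for all $t$~\cite[Sect.~5.5]{Put94}. The set $\Post^k(\mu)$ is compact and convex, and backward induction gives
\begin{equation}\label{eq:supp}
\max_{\pi\in\Post^k(\mu)}\pi\cdot g=\mu\cdot\Phi^kg.
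\end{equation}
Running the same strategy from two distributions does not increase their distance. We call this \emph{nonexpansiveness}. Let $\R$ be the closure of $\bigcup_k\Post^k(q_0)$. By nonexpansiveness, $\Post(\R)\subseteq\R$.

Write $Y_k=\Pre^k(T)$ and $v_k=\Phi^k1_T$. By induction, $v_k=1$ on $Y_k$ and $v_k\le1-\eta^k$ elsewhere. The MDP is \emph{sure winning} if $v_k(q_0)=1$ for some $k$, in which case some $k<2^n$ works. It is \emph{limit-sure winning} if $\sup_kv_k(q_0)=1$.

\begin{proposition}[{\cite[Sect.~4.1 and 4.3]{DMS14}}]\label{prop:dms}
Deciding sure winning and deciding limit-sure winning are PSPACE-complete. If $\M$ is limit-sure but not sure winning, then there are $k,j\ge0$ and $r\ge1$ such that $Y_{k+r}=Y_k$ and some strategy almost surely visits $Y_k$ at a time congruent to $j$ modulo $r$.
\end{proposition}

\subsection{Population semantics}

A population consists of $N$ agents with states $X^1_t,\dots,X^N_t$, all starting in $q_0$. At step $t$ a \emph{controller} chooses actions $A^1_t,\dots,A^N_t$, possibly at random, knowing the whole past. The states $X^i_{t+1}$ are then drawn independently from $\delta(X^i_t,A^i_t)$. Let $\F_t$ be the history up to and including the actions of step $t$. The \emph{empirical distribution} and the \emph{synchronization time} are
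\[
\xi_t(q)=\tfrac1N\,|\{i\mid X^i_t=q\}|,\qquad \tau=\inf\{t\mid\xi_t(T)=1\}.
\]
An event has \emph{overwhelming probability} if it fails with probability at most $e^{-\gamma N}$ for all $N\ge N_0$, where $\gamma>0$ and $N_0$ do not depend on the controller.

For $g\ge0$, independence gives $\E[\prod_ig(X^i_{t+1})\mid\F_t]\le\prod_i(\Phi g)(X^i_t)$. By iteration, for every stopping time $S$, on the event $S<\infty$,
\begin{equation}\label{eq:prod}
\E\Big[\prod_ig(X^i_{S+k})\ \Big|\ \F_S\Big]\le\prod_i(\Phi^kg)(X^i_S).
\end{equation}

\begin{example}\label{ex}
From $q_0$ an agent moves to $u'$ or $w$ with probability $\frac12$ each. Action $a$ loops on $w$, and sends each of $u,u'$ to a uniformly random state of $\{u,u'\}$. Action $b$ sends $u$ and $w$ to $z$, and sends $u'$ to a sink. From $z$ every action leads to the sink. For $T=\{z\}$ we have $\sup_kv_k(q_0)=\frac34$. Yet $N$ agents can be synchronized almost surely: play $a$ until $u'$ is empty, then play $b$. This takes about $2^{N/2}$ steps.

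Now let $b$ send $u$ to the sink, and take $T=\{u,z\}$. Again $\sup_kv_k(q_0)=\frac34$, and one agent reaches $T$ almost surely. But the agents in $w$ must now leave before the last coins of the others are tossed. By Theorem~\ref{thm:sync}, synchronization has exponentially small probability.
\end{example}

\section{End Components and Value Iteration}

\paragraph{Cells.}
An \emph{end component} is a nonempty set $C\subseteq Q$ such that the pairs $(q,a)$ with $q\in C$ and $\Supp(\delta(q,a))\subseteq C$ cover every state of $C$ and make $C$ strongly connected. The maximal end components are disjoint and computable in polynomial time~\cite{deAlfaro97}. The pairs that stay inside a maximal end component in this way are \emph{internal}. All other pairs are \emph{leaking}, and a \emph{leak} is one use of a leaking pair by one agent. States outside all end components are \emph{transient}.

A maximal end component whose graph has period $d$ splits into $d$ cyclic classes, which we call \emph{cells}. From a cell $K$, any $t$ internal steps lead into one cell $K^{+t}$. The map $K\mapsto K^{+1}$ permutes the cells. Let $L$ be its order.

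Let $U$ be the Markov chain on the union of the cells that chooses an internal action uniformly. Put $s=n^3$ and $\beta=(\eta/|\Act|)^s$. The matrix $U^d$ is primitive on each cell of a component of period $d$, so its $n^2$-th power is positive there by Wielandt's bound~\cite{Wie50}. Hence
\begin{equation}\label{eq:mix}
U^t(q,q')\ge\beta\qquad\text{for all }t\ge s,\ q\in K,\ q'\in K^{+t}.
\end{equation}
Let $\Int$ and $\Psi$ be defined as $\Post$ and $\Phi$, but with internal pairs only. Thus $\Int(\mu)$ is empty if $\mu$ charges a transient state, and we set $\Psi g=0$ on transient states. For $\mu$ supported on cells, \eqref{eq:supp} holds for $\Int$ and $\Psi$. The relation $\pi\in\Int^k(\mu)$ defines a polytope, so it is closed.

Let $\osc(g)$ be the largest value of $\max_Kg-\min_Kg$ over all cells $K$. On $K$ we have $U^sg\le\Psi^sg\le\max_{K^{+s}}g$, so \eqref{eq:mix} gives
\begin{equation}\label{eq:contr}
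\osc(\Psi^tg)\le(1-\beta)^{\lfloor t/s\rfloor}\,\osc(g).
\end{equation}

\paragraph{Leaks.}
Let $\Lambda$ be the total number of leaks in an infinite execution of the population.

\begin{lemma}\label{lem:leak}
$(i)$ From any state and under any strategy, an agent visits a cell within $n$ steps with probability at least $\eta^n$.
$(ii)$ There is a constant $\Gamma$ such that $\E\Lambda\le\Gamma N$ and $\Pr(\Lambda>\Gamma N)\le e^{-N}$ under every controller.
\end{lemma}

\begin{proof}
Call \emph{blocks} the maximal end components and the transient singletons. Every nonempty family of blocks contains a block all of whose leaking pairs have a successor outside the union of the family. Otherwise, choose in each block a leaking pair that stays in the union. These pairs and the internal ones define a graph on the union. A bottom strongly connected component of this graph is an end component closed under one of the chosen pairs. That pair is then internal, a contradiction.

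Starting from the family of all blocks, remove such blocks one at a time and give them ranks $1,2,\dots$. Every leaking pair has a successor of smaller rank. All pairs at transient states are leaking, which proves $(i)$.

Let $G=2-(\eta/2)^i\in[1,2]$ on the block of rank $i$, and let $b=\frac12(\eta/2)^n$. An internal step preserves $G$. After a leak from rank $i$, the expectation of $2-G$ is at least $\eta(\eta/2)^{i-1}=2(\eta/2)^i$. So the expectation of $G$ drops by at least $2b$, to at most $e^{-b}$ times its former value. If $\Lambda_t$ counts the leaks before step $t$, then $e^{b\Lambda_t}\prod_iG(X^i_t)$ is a supermartingale. Hence $\E e^{b\Lambda}\le2^N$. Jensen's and Markov's inequalities give $(ii)$ with $\Gamma=2/b$.
\qed
\end{proof}

\paragraph{Value iteration.}
Undiscounted value iteration is known to be asymptotically periodic~\cite{SF77}. We need a bounded-variation form of this fact that allows time-dependent rewards.

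\begin{lemma}\label{lem:bv}
There is a constant $C$, depending only on $\M$, with the following property. Let $w_0,\dots,w_H\in\mathbb R^Q$ satisfy $\sum_t\|w_t\|_\infty\le1$. Put $w_t=V_t=0$ for $t>H$, and $V_t=w_t+\Phi V_{t+1}$ for $t\le H$. Then
\[
\sum_{t\ge0}\osc(V_t)\le C\qquad\text{and}\qquad\sum_{t\ge0}\|V_t-V_{t+L}\|_\infty\le C.
\]
\end{lemma}

\begin{proof}
We have $\|V_t\|_\infty\le1$. Fix a cell $K$. Let $m_t$ and $m_t+o_t$ be the minimum and maximum of $V_t$ on $K^{+t}$. Since $V_t\ge w_t+UV_{t+1}$ on cells, \eqref{eq:mix} gives
\[
m_t\ge m_{t+1}-\|w_t\|_\infty,\qquad
m_t\ge m_{t+s}+\beta\, o_{t+s}-\sum_{u=t}^{t+s-1}\|w_u\|_\infty .
\]
The differences $m_t-m_{t+1}$ sum to $m_0\le1$, so the first inequality gives $\sum_t|m_t-m_{t+1}|\le3$. Summing the second over $t$ gives $\beta\sum_{t\ge s}o_t\le2s$, and hence $\sum_to_t\le2s+2s/\beta$. Summing over $K$ proves the first bound.

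Let $\Delta_t=|V_t-V_{t+L}|$. Let $a_t$ be its maximum over the cells and $b_t$ its maximum over $Q$. On $K^{+t}=K^{+(t+L)}$ we have $\Delta_t\le|m_t-m_{t+L}|+o_t+o_{t+L}$, so $\sum_ta_t$ is bounded by a constant. With $\omega_t=\|w_t\|_\infty+\|w_{t+L}\|_\infty$, we also have $\Delta_t\le\omega_t+\Phi\Delta_{t+1}$. Unfold this inequality along maximizing actions, until a cell is visited or $n$ steps have passed. By Lemma~\ref{lem:leak}$(i)$,
\[
b_t\le\sum_{i=0}^n(\omega_{t+i}+a_{t+i})+(1-\eta^n)\,b_{t+n}.
\]
Summing over $t$ gives $\eta^n\sum_tb_t\le(n+1)(2+\sum_ta_t)$.
\qed
\end{proof}

Taking $w_H=g$, all other rewards zero, and $H\to\infty$, we obtain the following.

\begin{corollary}\label{cor:conv}
If $\|g\|_\infty\le1$, then $\osc(\Phi^kg)\to0$, and the limits $g_j=\lim_i\Phi^{j+iL}g$ exist for all $j\in\mathbb Z$. They satisfy $g_{j+L}=g_j$ and $\Phi g_j=g_{j+1}$.
\end{corollary}

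\section{Reachable Distributions}\label{sec:reach}

Call a distribution \emph{recurrent} if it belongs to
\[
\Omega=\bigcap_{m\ge1}\Int^m(\R).
\]
This is a decreasing intersection of compact subsets of $\R$. Write $\nu\sim\pi$ if $\nu$ and $\pi$ are supported on cells and give the same mass to each cell. For $c\in[0,\infty]$ define
\begin{align*}
J_c&=\{\nu\mid\exists\pi\in\Omega:\ \nu\sim\pi\text{ and }\KL{\nu}{\pi}\le c\},\\
\R_c&=\text{the closure of }\textstyle\bigcup_{k\ge0}\Post^k(\{q_0\}\cup J_c).
\end{align*}
These sets are compact, and $\R_0=\R$. Let $W\ge s$ be a multiple of $L$. If $\nu\sim\pi\in\Omega$, then $\nu\sim\pi U^W\in\Omega$, and $\KL{\nu}{\pi U^W}\le\log(1/\beta)$ by~\eqref{eq:mix}. Therefore
\begin{equation}\label{eq:sat}
\R_\infty=\R_{\log(1/\beta)}.
\end{equation}
We show that $\R_c$ is what a population can reach in time $e^{cN}$.

\subsection{What no controller can do}

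The first lemma bounds fluctuations after a given stopping time. It also shows that the lasting effect of all fluctuations is small, uniformly over infinite time.

\begin{lemma}\label{lem:conc}
For every $\epsilon>0$ there are $B,\gamma>0$ and $W_0\in\mathbb N$ such that, under every controller:
\begin{enumerate}
\item[$(i)$] for every stopping time $S$ and every $k$, the probability that $S<\infty$ and $\dist(\xi_{S+k},\Post^k(\xi_S))>\epsilon$ is at most $Be^{-\gamma N}$;
\item[$(ii)$] with probability at least $1-Be^{-\gamma N}$, for all $t\ge0$ and $k\ge W_0$, every element of $\Post^k(\xi_t)$ is within $\epsilon$ of $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\epsilon/5$, and let $\G$ be a finite $\theta$-net of $[-1,1]^Q$ in the maximum norm. Applying Jensen's inequality and Hoeffding's lemma~\cite{Hoe63} under each strategy gives, for $\|g\|_\infty\le1$,
\begin{equation}\label{eq:hoef}
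e^{\theta\Phi^kg}\ \le\ \Phi^ke^{\theta g}\ \le\ e^{\theta\Phi^kg+\theta^2/2}.
\end{equation}

$(i)$ By \eqref{eq:prod}, \eqref{eq:hoef} and Markov's inequality, the event $\xi_{S+k}\cdot g>\xi_S\cdot\Phi^kg+\theta$ has probability at most $e^{-\theta^2N/2}$. If it occurs for no $g\in\G$, the distance is at most $3\theta$ by \eqref{eq:dist} and \eqref{eq:supp}.

$(ii)$ Fix $g\in\G$ and a residue $j$ modulo $L$. With the notation of Corollary~\ref{cor:conv}, put $u_t=g_{j-t}$, so that $u_t=\Phi u_{t+1}$. For a horizon $H$ let $G_t=\Phi^{H-t}e^{\theta u_H}$. Then $\prod_iG_t(X^i_t)$ is a nonnegative supermartingale for $t\le H$. By \eqref{eq:hoef} it is at least $e^{\theta N\xi_t\cdot u_t}$, and its initial value is at most $e^{N(\theta u_0(q_0)+\theta^2/2)}$. The maximal inequality, with $H\to\infty$, gives
\[
\Pr\big(\exists t:\ \xi_t\cdot g_{j-t}>g_j(q_0)+\theta\big)\le e^{-\theta^2N/2}.
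\]
Suppose that none of these $L|\G|$ events occurs. Choose $W_0$ such that $\|\Phi^kg-g_k\|_\infty\le\theta$ for all $k\ge W_0$ and $g\in\G$. For such $k$ and $g$, and $\pi\in\Post^k(\xi_t)$,
\[
\pi\cdot g\ \le\ \xi_t\cdot g_k+\theta\ \le\ g_{t+k}(q_0)+2\theta\ \le\ (\Phi^{t+k}g)(q_0)+3\theta .
\]
By \eqref{eq:dist}, $\pi$ is within $5\theta$ of $\Post^{t+k}(q_0)\subseteq\R$.
\qed
\end{proof}

The next lemma is an upper bound of Sanov type that holds under control. Its proof uses the optimality condition known from log-optimal portfolios~\cite[Ch.~16]{CT06}.

\begin{lemma}\label{lem:sanov}
Let $W\ge s$ and let $\nu$ be a distribution. Given $\F_t$, the probability that steps $t,\dots,t+W-1$ contain no leak and $\xi_{t+W}=\nu$ is at most $e^{-NI}$, where $I=\inf\{\KL{\nu}{\pi}\mid\pi\in\Int^W(\xi_t)\}$.
\end{lemma}

\begin{proof}
The event is impossible unless $\xi_t$ is supported on cells and $\nu\sim\xi_tU^W$. In that case $I$ is finite by \eqref{eq:mix}, and is attained at some $\pi^*$. Let $g=\nu/\pi^*$ on $\Supp(\nu)$ and $g=0$ elsewhere. For $\pi\in\Int^W(\xi_t)$, the derivative of $\KL{\nu}{\cdot}$ at $\pi^*$ in the direction $\pi-\pi^*$ is $1-\pi\cdot g$, and it is nonnegative. Hence $\xi_t\cdot\Psi^Wg\le1$. By the inequality of arithmetic and geometric means, $\prod_i(\Psi^Wg)(X^i_t)\le1$.

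The proof of \eqref{eq:prod} applies with $\Psi$ in place of $\Phi$ when the product is multiplied by the indicator that no leak occurs. So $\E[1_{\text{no leak}}\prod_ig(X^i_{t+W})\mid\F_t]\le1$. When $\xi_{t+W}=\nu$ the product equals $e^{NI}$, and Markov's inequality concludes.
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Let $c\in[0,\infty]$ and $\epsilon>0$. With overwhelming probability, $\dist(\xi_t,\R_c)\le\epsilon$ for all integers $t\le e^{cN}$.
\end{lemma}

\begin{proof}
We first choose $\theta>0$ and $W_1\ge1$ such that
\begin{equation}\label{eq:close}
\left.\begin{array}{l}
\dist(\pi',\R)\le\theta,\quad \pi\in\Int^{W_1}(\pi'),\\
\nu\sim\pi,\quad \KL{\nu}{\pi}\le c+\theta
\end{array}\right\}\ \Longrightarrow\ \dist(\nu,J_c)\le\epsilon/2 .
\end{equation}
If no choice works, take counterexamples with $\theta\to0$ and $W_1\to\infty$, along which $(\nu,\pi)$ converges to some $(\bar\nu,\bar\pi)$. For fixed $m$, the distribution $m$ steps before $\pi$ on the way from $\pi'$ is within $\theta$ of $\R$, by nonexpansiveness. Passing to a further subsequence gives $\bar\pi\in\Int^m(\R)$. So $\bar\pi\in\Omega$, and lower semicontinuity gives $\bar\nu\in J_c$, a contradiction.

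Take $W_0$ from Lemma~\ref{lem:conc} with accuracy $\theta$, and let $W=W_0+W_1+s$. Call a time $u$ \emph{calm} if $u\ge W$ and steps $u-W,\dots,u-1$ contain no leak. The following four events have overwhelming probability.
\begin{enumerate}
\item $\Lambda\le\Gamma N$. This is Lemma~\ref{lem:leak}.
\item If $S$ is $0$ or one of the first $\Gamma N$ steps containing a leak, and $k\le W(\Gamma N+1)$, then $\dist(\xi_{S+k},\Post^k(\xi_S))\le\epsilon/2$. This is Lemma~\ref{lem:conc}$(i)$ for $O(N^2)$ pairs $(S,k)$.
\item The event of Lemma~\ref{lem:conc}$(ii)$ holds with accuracy $\theta$.
\item For every calm $u\le e^{cN}$ there is $\pi\in\Int^W(\xi_{u-W})$ with $\KL{\xi_u}{\pi}\le c+\theta$. This is automatic if $c=\infty$. Otherwise, as $\xi_u$ has at most $(N+1)^n$ possible values, Lemma~\ref{lem:sanov} bounds the probability of failure by $e^{cN}(N+1)^ne^{-(c+\theta)N}$.
\end{enumerate}
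Assume all four. In event~4 we have $\xi_u\sim\pi$, because internal steps only permute the masses of the cells. By event~3, the distribution $W_1$ steps before $\pi$ is within $\theta$ of $\R$. So \eqref{eq:close} shows that $\xi_u$ is within $\epsilon/2$ of $J_c$ at every calm time $u\le e^{cN}$.

Now let $t\le e^{cN}$. Let $S$ be the last calm time up to $t$, or $0$ if there is none. Then $\xi_S$ is within $\epsilon/2$ of $\{q_0\}\cup J_c$, and we are done if $S=t$. Otherwise $S+1$ is not calm, so either $S=0$ or step $S$ contains a leak. No time in $(S,t]$ is calm, so any $W$ consecutive steps in $[S,t)$ contain a leak. Hence $t-S\le W(\Lambda+1)$. Event~2 applies to $S$ and $k=t-S$, and nonexpansiveness gives $\dist(\xi_t,\R_c)\le\epsilon$.
\qed
\end{proof}

\subsection{What some controller can do}

For a cell $K$ with $\pi(K)>0$, let $\pi_K$ be $\pi$ conditioned on $K$. If $\nu\sim\pi$, then $\KL{\nu}{\pi}=\sum_K\pi(K)\KL{\nu_K}{\pi_K}$. The point of recurrent distributions is that they can be sampled again and again.

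\begin{lemma}\label{lem:repeat}
Let $\pi\in\Omega$ and $\theta>0$. For every large enough multiple $W$ of $L$, and every state $q$ in a cell $K$ with $\pi(K)>0$, some element of $\Int^W(q)$ is at least $(1-\theta)\pi_K$ pointwise.
\end{lemma}

\begin{proof}
We have $\pi\in\Int^W(\mu)$ for some $\mu$. Since $K^{+W}=K$ for all cells, conditioning on starting in $K$ gives $\pi_K\in\Int^W(\mu_K)$. Hence $\pi_K\cdot g\le(\Psi^Wg)(q)+\osc(\Psi^Wg)$ for every $g$. By \eqref{eq:dist} and \eqref{eq:contr}, $\dist(\pi_K,\Int^W(q))\to0$.
\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Let $c<\infty$, $\mu\in\R_c$ and $\epsilon>0$. There are controllers under which, with probability tending to $1$, we have $\|\xi_t-\mu\|\le\epsilon$ for some $t\le e^{(c+\epsilon)N}$.
\end{lemma}

\begin{proof}
Choose $\nu\in\{q_0\}\cup J_c$ and a $k$-step strategy that leads from $\nu$ to within $\epsilon/3$ of $\mu$. It suffices to bring the population within $\epsilon/3$ of $\nu$. The agents then follow this strategy independently, and the law of large numbers applies. If $\nu=q_0$ there is nothing to do, so let $\pi\in\Omega$ witness $\nu\in J_c$.

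Fix a small $\theta>0$, below all positive masses $\pi(K)$. Since $\pi\in\R$, some strategy comes at distance less than $\theta$ from $\pi$ at some fixed time. If the agents follow it independently, so does the population, with probability tending to $1$. We can then select $N_K=\lfloor(\pi(K)-\theta)N\rfloor$ agents in each cell $K$ charged by $\pi$, and ignore the other agents. Choose distributions $\nu'_K$ with denominator $N_K$, supported in $\Supp(\nu_K)$, that tend to $\nu_K$ as $N\to\infty$.

The selected agents now play rounds of $W$ steps, using the strategies of Lemma~\ref{lem:repeat} independently. A round succeeds if it ends with the selected agents of each cell $K$ distributed as $\nu'_K$. The probability that $N_K$ independent samples of $\pi_K$ have empirical distribution $\nu'_K$ is at least $(N_K+1)^{-|K|}e^{-N_K\KL{\nu'_K}{\pi_K}}$~\cite[Sect.~11.1]{CT06}. So, given the past, each round succeeds with probability at least
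\[
(1-\theta)^N(N+1)^{-n}\exp\Big(-\sum_KN_K\KL{\nu'_K}{\pi_K}\Big)\ \ge\ e^{-(c+\epsilon/2)N},
\]
for small $\theta$ and large $N$. With probability tending to $1$, one of the first $e^{(c+3\epsilon/4)N}$ rounds succeeds. At that moment the population is within $2n\theta+o(1)\le\epsilon/3$ of $\nu$.
\qed
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower}, together with \eqref{eq:sat}, give the main result of this section.

\begin{theorem}\label{thm:reach}
For every finite MDP under individual control, every $c\in[0,\infty]$ and every $\epsilon>0$:
\begin{enumerate}
\item (Limits). Under every controller, with overwhelming probability, all empirical distributions up to time $e^{cN}$ are within $\epsilon$ of $\R_c$.
\item (Achievability). For every $\mu\in\R_c$, some controllers bring the population within $\epsilon$ of $\mu$ by time $e^{(c+\epsilon)N}$, with probability tending to $1$.
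\item (Saturation). $\R_c=\R_\infty$ for all $c\ge\log(1/\beta)$.
\end{enumerate}
\end{theorem}

\section{Synchronization of the Whole Population}

Theorem~\ref{thm:reach} allows a small fraction of the agents to be lost. We now require all of them to be in $T$, with probability one.

\subsection{Logarithmic time}

If $\M$ is sure winning, all agents follow a sure winning strategy, and $\tau<2^n$.

\begin{lemma}\label{lem:log}
If $\M$ is limit-sure but not sure winning, then the optimal value of $\E\tau$ is $\Theta(\log N)$.
\end{lemma}

\begin{proof}
Take $k,r,j$ from Proposition~\ref{prop:dms}. The strategy there can be chosen to depend only on the state and the time modulo $r$. Each agent follows it until it is in $Y_k$ at a time congruent to $j$. Since $Y_k=\Pre^r(Y_k)$, it can then return surely to $Y_k$ every $r$ steps. After $O(\log N)$ steps in expectation all agents are in $Y_k$ together, and $k$ more steps bring them to $T$.

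Conversely, \eqref{eq:prod} gives
\[
\Pr(\tau\le t)\le\sum_{k\le t}v_k(q_0)^N\le(t+1)\,e^{-N\eta^t}.
\]
This tends to $0$ for $t=\lfloor\log N/(2\log(1/\eta))\rfloor$.
\qed
\end{proof}

\subsection{Exponential time}\label{sec:exp}

Fix $k\ge0$ and a cell $K$. As $i$ grows, the minimum of $\Psi^{iL}1_{Y_k}$ on $K$ does not decrease and its maximum does not increase. By \eqref{eq:contr} they have a common limit $h_k(K)$. Define
\[
\cost_k(K)=-\log h_k(K).
\]
This is at most $\log(1/\beta)$ if $K$ meets $Y_k$, by \eqref{eq:mix}, and it is infinite otherwise.

A \emph{plan} consists of a residue $j$ modulo $L$ and, for each state and each time modulo $L$, either an action or the instruction to stop. Stopping is allowed only in a cell, at times congruent to $j$. We require that an agent following the plan from $q_0$ stops almost surely. Put
\[
\rho=\min_{k}\ \min_{\text{plans}}\ \E\big[\cost_k(\text{the cell where the plan stops})\big]\ \in[0,\infty].
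\]
There are finitely many plans and finitely many sets $Y_k$. Stopping probabilities are rational, and $h_k(K)$ is approximated from both sides. So one can decide whether $\rho$ is finite, and if it is, compute it to any precision. In Example~\ref{ex}, the first MDP has $\rho=\frac12\log2$, attained at $k=1$, and the second has $\rho=\infty$.

\begin{lemma}\label{lem:ctrl}
Let $\rho<\infty$ and $\epsilon>0$. There are controllers with $\E\tau\le2^{O(N)}$ and $\Pr(\tau\le e^{(\rho+\epsilon)N})\to1$. If $\rho=0$, then $\M$ is limit-sure winning.
\end{lemma}

\begin{proof}
Take $k$ and a plan attaining $\rho$, with residue $j$. For a small $\theta>0$, choose a multiple $W$ of $L$ such that $\Psi^W1_{Y_k}\ge(1-\theta)h_k(K)$ on each cell $K$. Divide time into rounds of length $W$, starting at time $j$.

Each agent follows the plan. Once it has stopped it uses only internal actions, and in each later round it maximizes its probability of ending that round in $Y_k$. When a round ends with all agents in $Y_k$, the controller sends them to $T$ in $k$ steps.

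For the analysis, let the agents continue as if this last order were never given. All of them stop within $O(\log N)$ steps in expectation, in independent and identically distributed cells $K_1,\dots,K_N$. Given the past, each subsequent round ends with all agents in $Y_k$ with probability at least
\[
(1-\theta)^N\exp\Big(-\sum_i\cost_k(K_i)\Big).
\]
This is always at least $((1-\theta)\beta)^N$, which bounds $\E\tau$. By the law of large numbers it is at least $e^{-(\rho+\epsilon/2)N}$ with probability tending to $1$, if $\theta$ is small. This gives the second bound.

If $\rho=0$, the plan stops only in cells with $h_k(K)=1$. A single agent is then in $Y_k$ at the end of a fixed late round with probability at least $1-2\theta$. As $\theta$ is arbitrary, $\M$ is limit-sure winning.
\qed
\end{proof}

The converse turns an approximate solution into an exact one.

\begin{lemma}\label{lem:rho}
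Suppose that $\M$ is not limit-sure winning, and let $c<\infty$. If $\R_c$ contains a distribution supported in $T$, then $\rho\le c$.
\end{lemma}

\begin{proof}
Let $p=\sup_kv_k(q_0)<1$. Then $\pi\cdot v_k\le p$ for all $\pi\in\R$ and all $k$. Hence $\nu\cdot v_k\le p+\osc(v_k)$ for all $\nu\in J_c$. By Corollary~\ref{cor:conv}, this is at most $(1+p)/2$ for all but finitely many $k$. By hypothesis, the supremum of $\nu\cdot v_k$ over $k$ and $\nu\in J_c$ is $1$. As $J_c$ is compact, it is attained. So there are $k$ and $\nu\in J_c$ with $\Supp(\nu)\subseteq Y_k$.

Let $\pi\in\Omega$ witness $\nu\in J_c$. Lemma~\ref{lem:repeat} gives $\pi_K(Y_k)\le h_k(K)$, and Jensen's inequality gives $\KL{\nu_K}{\pi_K}\ge-\log\pi_K(Y_k)$. Summing over the cells charged by $\pi$,
\[
\sum_K\pi(K)\,\cost_k(K)\le c.
\]
Since $\pi\in\R$, it is a limit of distributions $\M^{\alpha_i}_{t_i}$. We may assume that all $t_i$ have the same residue $j$ modulo $L$.

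For small $\theta>0$, consider the following problem for one agent. Stopping in a cell $K$ of finite cost, at a time congruent to $j$, earns $1-\theta\,\cost_k(K)\in[0,1]$. Anything else earns $0$. Following $\alpha_i$ until time $t_i$ shows that the optimal expected reward is at least $1-\theta c$. Reading rewards as probabilities of moving to a goal state makes this a reachability problem, in the product of $\M$ with a counter modulo $L$. So some pure memoryless strategy of the product is optimal.

One such strategy is optimal along a sequence $\theta\to0$. It therefore stops almost surely in a cell of finite cost, and is a plan. Its expected reward is $1-\theta\,\E[\cost_k]\ge1-\theta c$, so its expected cost is at most $c$.
\qed
\end{proof}

\subsection{Complexity and classification}

\begin{lemma}\label{lem:pspace}
Whether $\rho<\infty$ can be decided in polynomial space.
\end{lemma}

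\begin{proof}
Let $\widehat Y_k$ be the union of the cells that meet $Y_k$. We claim that some plan has finite expected $\cost_k$ if and only if $\M$ is limit-sure winning for the target $\widehat Y_k$.

Given such a plan, play internal actions after stopping. Then the mass in $\widehat Y_k$ tends to $1$ along the times congruent to $j$. Conversely, if $\M$ is limit-sure winning for $\widehat Y_k$, then masses arbitrarily close to $1$ occur at times with one residue $j$ modulo $L$. The maximal probability of visiting $\widehat Y_k$ at such a time is then $1$, and it is attained by a plan.

It remains to enumerate $Y_k$ for $k<2^n$, compute $\widehat Y_k$, and apply Proposition~\ref{prop:dms}.
\qed
\end{proof}

For the lower bound we must prevent the controller from profiting by fluctuations. We make the given MDP transient, and hold the escaping mass in cycles of prime lengths. Such cycles also serve as counters in~\cite{DMS14}.

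\begin{lemma}\label{lem:hard}
From $\M$ one can compute in polynomial time an MDP $\M'$ with a target $T'$ such that the following holds. If $\M$ is sure winning, so is $\M'$. Otherwise $\M'$ is not limit-sure winning and has $\rho=\infty$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_n$ be the first $n$ primes, and let $P\ge2^n$ be their product. Add a state $x$, and states $(i,m)$ for $i\le n$ and $m\in\mathbb Z/p_i$. From $q\in Q$, each action moves to $x$ with probability $\frac12$, and otherwise acts as in $\M$. In $x$ the player chooses $i$ and moves to $(i,0)$. From $(i,m)$ every action leads to $(i,m+1)$. Actions are duplicated as needed to obtain a common action set. Let
\[
T'=T\cup\{x\}\cup\{(i,m)\mid m\ne-1\}.
\]
An agent in $x$ can be in $T'$ exactly $\ell\ge1$ steps later if and only if some $p_i$ does not divide $\ell$, that is, if and only if $P$ does not divide $\ell$.

If $\M$ is sure winning, it is so in $k<2^n\le P$ steps, and then so is $\M'$. Suppose that it is not. For $k\le P$, the maximal mass in $T'$ at time $k$ is less than $1$, because some mass is in $Q\setminus T$. For $k>P$, let $t\in\{1,\dots,P\}$ be congruent to $k$ modulo $P$. The mass $2^{-t}$ that is in $x$ at time $t$ is outside $T'$ at time $k$. So $\M'$ is not limit-sure winning.

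The end components of $\M'$ are the $n$ cycles, so all its cells are singletons. Every cost is therefore $0$ or $\infty$, and so is $\rho$. Lemma~\ref{lem:ctrl} excludes $\rho=0$.
\qed
\end{proof}

\begin{theorem}\label{thm:sync}
For every finite MDP under individual control, exactly one of the following holds.
\begin{enumerate}
\item $\M$ is sure winning. Then every population can be synchronized surely in fewer than $2^n$ steps.
\item $\M$ is limit-sure but not sure winning. Then every population can be synchronized almost surely, and the optimal expected time is $\Theta(\log N)$.
\item $\M$ is not limit-sure winning and $\rho<\infty$. Then $\rho>0$, and the optimal expected time is $2^{\Theta(N)}$. For every $\epsilon>0$, some controllers synchronize almost surely and achieve $\tau\le e^{(\rho+\epsilon)N}$ with probability tending to $1$. Under every controller, $\tau>e^{(\rho-\epsilon)N}$ with overwhelming probability.
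\item $\M$ is not limit-sure winning and $\rho=\infty$. Then under every controller $\tau=\infty$ with overwhelming probability.
\end{enumerate}
The case that holds can be computed in polynomial space. Deciding whether populations of all sizes can be synchronized almost surely is PSPACE-complete.
\end{theorem}

\begin{proof}
Case~1 is immediate and case~2 is Lemma~\ref{lem:log}. In case~3, the upper bounds and $\rho>0$ come from Lemma~\ref{lem:ctrl}. For $0\le c<\rho$, Lemma~\ref{lem:rho} shows that the compact set $\R_c$ is at positive distance from the distributions supported in $T$. Theorem~\ref{thm:reach} then gives the lower bounds. In case~4 the same argument applies to $\R_\infty$, by \eqref{eq:sat}. The complexity claims follow from Proposition~\ref{prop:dms} and Lemmas~\ref{lem:pspace} and~\ref{lem:hard}.
\qed
\end{proof}

\section{Whole Trajectories}

Theorem~\ref{thm:reach} concerns one distribution at a time, whereas safety and other temporal objectives concern the whole sequence. Define
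\[
d_H=\min_\alpha\ \max_{t\le H}\ \|\xi_t-\M^\alpha_t\|.
\]
The minimum is taken separately for each run. This is necessary, since a controller may toss one coin to choose between two very different strategies for all agents.

Let $e_t=\xi_t-\frac1N\sum_i\delta(X^i_{t-1},A^i_{t-1})$ be the noise at time $t\ge1$. Adding up its norms only gives a bound of order $H/\sqrt N$. We do better by duality, in the spirit of information relaxation~\cite{BSS10}. Let $\Pi$ be the orthogonal projection that averages a vector over each cell and keeps its transient coordinates. Put
\[
Z_t=\sum_{1\le u\le t,\ u\equiv t\ (\mathrm{mod}\ L)}\Pi e_u .
\]

\begin{lemma}\label{lem:dual}
On every run, $d_H\le C\max_{1\le t\le H}\|e_t\|+C\max_{1\le t\le H}\|Z_t\|$, where $C$ is the constant of Lemma~\ref{lem:bv}.
\end{lemma}

\begin{proof}
The sequences $(\M^\alpha_t)_{t\le H}$ form a compact convex set. By the minimax theorem and backward induction, there are $w_0,\dots,w_H$ with $\sum_t\|w_t\|_\infty\le1$ such that
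\[
d_H=\sum_t\xi_t\cdot w_t-\max_\alpha\sum_t\M^\alpha_t\cdot w_t=\sum_t\xi_t\cdot w_t-V_0(q_0),
\]
with $V_t$ as in Lemma~\ref{lem:bv}. Since $\xi_{t+1}-e_{t+1}\in\Post(\xi_t)$, we have
\[
\xi_t\cdot V_t\ge\xi_t\cdot w_t+(\xi_{t+1}-e_{t+1})\cdot V_{t+1}.
\]
Summing over $t$ gives $d_H\le\sum_{t=1}^He_t\cdot V_t$. Split $V_t$ using $\Pi$, which is symmetric, and sum by parts along each residue class modulo $L$:
\[
\sum_{t=1}^He_t\cdot V_t=\sum_{t=1}^He_t\cdot(V_t-\Pi V_t)+\sum_{t=1}^HZ_t\cdot(V_t-V_{t+L}).
\]
As $\|V_t-\Pi V_t\|_\infty\le\osc(V_t)$, Lemma~\ref{lem:bv} bounds both sums.
\qed
\end{proof}

\begin{theorem}\label{thm:path}
For every finite MDP under individual control there is a constant $C'$ such that, for all $N\ge1$ and $H\ge2$:
\begin{enumerate}
\item (Every controller). $\E\,d_H\le C'\sqrt{\log H/N}$.
\item (Every strategy). If the agents follow a strategy $\alpha$ independently, then $\E\max_{t\le H}\|\xi_t-\M^\alpha_t\|\le C'\sqrt{\log H/N}$.
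\end{enumerate}
\end{theorem}

\begin{proof}
Given $\F_{t-1}$, each coordinate $e_t(q)$ is an average of $N$ independent centred indicators. Hoeffding's lemma gives $\E e^{\lambda e_t(q)}\le e^{\lambda^2/(8N)}$ for all real $\lambda$. Bounding a maximum of exponentials by their sum and optimizing $\lambda$, we get
\[
\E\max_{1\le t\le H}\|e_t\|\le n\sqrt{\log(2nH)/(2N)}.
\]
The same computation, applied to $\x_t-\M^\alpha_t$ for independent agents, proves item~2.

For item~1 it remains to bound $Z_t$. An agent that uses an internal pair moves to a cell known in advance, so its contribution to $\Pi e_t$ is zero. A leaking agent contributes a centred vector whose expected squared Euclidean norm is at most $1/N^2$. These contributions are conditionally independent, so Lemma~\ref{lem:leak} gives
\[
\sum_{t\ge1}\E\|\Pi e_t\|_2^2\le\E\Lambda/N^2\le\Gamma/N.
\]
Along each residue class modulo $L$, the sequence $Z_t$ is a martingale. Doob's inequality, summed over the classes, gives $\E\sup_t\|Z_t\|_2^2\le4\Gamma/N$. Hence $\E\sup_t\|Z_t\|\le2\sqrt{n\Gamma/N}$, and Lemma~\ref{lem:dual} concludes.
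\qed
\end{proof}

Consider any payoff on the first $H+1$ distributions that is $1$-Lipschitz for the uniform distance, convex or not. By Theorem~\ref{thm:path}, its optimal expectation for $N$ agents is within $C'\sqrt{\log H/N}$ of its optimum in the symbolic semantics. For such payoffs, coordination gains nothing in the limit as long as $H=e^{o(N)}$. The first MDP of Example~\ref{ex} shows that this fails at exponential horizons.

\end{document}
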